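\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Incentive-Compatible Selection for Any Number of Influentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized mechanisms that select at most $k$ agents of large total progeny in a directed acyclic graph, such that no agent gains by hiding out-edges. For $k=2$, Zhao, Zhang and Zhao (2023) obtained an approximation ratio of about $0.545$ and an upper bound of $23/27$, and they left $k\ge3$ open. We give a polynomial-time mechanism with ratio $1/(1+\ln2)\approx0.591$ for every $k$. With no limit on running time, we show that the optimal ratio tends to $1$ as $k$ grows: it lies between $1-O(k^{-1/29})$ and $1-\Omega(k^{-1/2})$. It also exceeds $1/(1+\ln2)$ for every $k$, although the margin we prove for small $k$ is very small. For $k=1$ our mechanism is fair, which disproves a published upper bound. For $k=2$ we lower the upper bound to $5/6$.
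\end{abstract}

\section{Introduction}
Suppose that a platform wants to reward its most influential users, and that it learns who follows whom only from the users themselves. A natural measure of a user's influence is her progeny, the number of users who follow her directly or through others. If the rewards go to the largest progenies, a user may win by concealing whom she follows, since this takes her own followers away from her competitors. A selection mechanism is incentive-compatible (IC) if such concealment never helps. Its approximation ratio is the fraction of the optimal total progeny that it guarantees in expectation.

Zhang, Zhang and Zhao~\cite{zhang} introduced this edge-hiding model on directed acyclic graphs (DAGs). They achieved a ratio of $1/2$ for one agent, and stated an upper bound of $1/(1+\ln2)$ for IC mechanisms that satisfy a mild fairness condition. Zhao, Zhang and Zhao~\cite{zhao}, whose work is the closest to ours, achieved $1/(1+\ln2)$ for one agent and $(3+\ln2)/(4(1+\ln2))\approx0.545$ for two. They also proved an upper bound of $23/27$ for two agents. They asked for a narrower gap and for mechanisms that select $k\ge3$ agents. We know of no later progress on these questions.

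We work in the same model: the graph is acyclic, agents can hide edges but cannot add them, and a randomized mechanism selects at most $k$ agents. Our results are the following.
\begin{itemize}
\item For every $k$, a polynomial-time IC mechanism has ratio $1/(1+\ln2)\approx0.591$ (Theorem~\ref{thm:slot}). This improves the ratio for two agents and extends the improved ratio to all $k$.
\item The cost of incentive compatibility vanishes as $k$ grows. An IC mechanism has ratio $1-O(k^{-1/29})$ on all DAGs, whatever their size (Theorem~\ref{thm:flag}), and every IC mechanism has ratio at most $1-\Omega(k^{-1/2})$ (Theorem~\ref{thm:upperk}).
\item For every $k$, an IC mechanism has ratio strictly greater than $1/(1+\ln2)$ (Theorem~\ref{thm:beyond}). The margin is very small. However, the mechanism is fair for $k=1$, so the upper bound of~\cite{zhang} does not hold as stated, and the single-agent mechanism of~\cite{zhao} is not optimal. Section~\ref{sec:beyond} locates the gap in the earlier proof.
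\item For $k=2$, no IC mechanism has ratio above $5/6$ (Theorem~\ref{thm:upper2}).
\end{itemize}
The mechanisms in the second and third items maximize over subsets of an agent's out-edges, and we do not claim that they run in polynomial time.

\subsection{Other Related Work}
Babichenko, Dean and Tennenholtz studied selection by a diffusion-based measure of influence~\cite{bdt18} and by progeny in forests~\cite{bdt20}. In the latter work an agent's probability must be independent of her own edges, which is a stronger requirement than ours. They obtained a ratio of $1/\ln16$ with logarithmic probabilities along a path, an idea that was adapted to DAGs in~\cite{zhao}. The integral in our first mechanism descends from it.

When influence is measured by in-degree, the problem is known as impartial selection~\cite{alon,holzman}. The optimal ratio for one agent is $1/2$~\cite{fischer}, and the selection of two agents is studied in~\cite{bjelde}. Alon et al.~\cite{alon} showed by random partitioning that the ratio tends to $1$ as $k$ grows. Theorem~\ref{thm:flag} is an analogue for progeny. It uses a different method, because hiding a single edge can remove most of the progeny of many agents. See~\cite{olckers} for a survey.

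\section{Preliminaries}
Let $G=(N,E)$ be a DAG on the agents $N=\{1,\dots,n\}$, where $(i,j)\in E$ means that $i$ follows $j$. Let $P(i,G)$ be the set of agents with a path to $i$, including $i$. Its size $p_i(G)$ is the \emph{progeny} of $i$. We omit $G$ when it is clear. Write $i\succ j$ if $p_i>p_j$, or if $p_i=p_j$ and $i>j$. The \emph{rank} of $i$ is $1+|\{j:j\succ i\}|$, and ``higher'' and ``lower'' agents refer to the order $\succ$. Let $p_s^*$ be the progeny of the agent of rank $s$, with $p_s^*=0$ for $s>n$. Put $\OPT_k=\sum_{s=1}^kp_s^*$ and $\Lambda=1+\ln2$.

\begin{definition}
A $k$-selection mechanism assigns to every DAG $G$ a vector $x(G)\in[0,1]^N$ with $\sum_ix_i(G)\le k$. It is $\alpha$-optimal if $\sum_ix_i(G)p_i(G)\ge\alpha\,\OPT_k(G)$ for every $G$.
\end{definition}

This is equivalent to the definition by lotteries over sets of at most $k$ agents in~\cite{zhao}. To turn $x$ into such a lottery, use systematic sampling~\cite{madow}: place disjoint intervals of lengths $x_i$ in $[0,k)$, draw $U$ uniformly from $[0,1)$, and select the agents whose intervals meet $U+\mathbb Z$.

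An \emph{$i$-deviation} of $G$ is a graph obtained by deleting a possibly empty set of out-edges of $i$. Deleting all of them gives $G^{-i}$.

\begin{definition}
A mechanism is incentive-compatible (IC) if $x_i(G)\ge x_i(G')$ for every DAG $G$, every agent $i$ and every $i$-deviation $G'$ of $G$.
\end{definition}

\begin{definition}
Let $r_i(G)$ be the rank of $i$ in $G^{-i}$. Following~\cite{zhao}, agent $i$ is $s$-influential if $r_i(G)\le s$.
\end{definition}

We need two elementary observations. The second extends facts about $1$-influential agents from~\cite{zhang}.

\begin{observation}\label{ob:dev}
Let $G'$ be an $i$-deviation of $G$, and let $j$ be an agent.
\begin{enumerate}
\item[(a)] $P(j,G')\subseteq P(j,G)$ and $P(j,G)\setminus P(j,G')\subseteq P(i,G)$.
\item[(b)] If $j=i$ or $i\notin P(j,G)$, then $P(j)$ and the subgraph induced on it are the same in $G$ and $G'$. In particular, this holds whenever $j\preceq i$ in $G$.
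\end{enumerate}
\end{observation}
\begin{proof}
Only paths that leave $i$ can be destroyed. By acyclicity, $i\in P(j)\setminus\{j\}$ implies $p_j>p_i$.
\end{proof}

\begin{observation}\label{ob:rank}
For every agent $i$ of $G$ the following hold.
\begin{enumerate}
\item[(a)] $r_i$ is at most the rank of $i$.
\item[(b)] If $r_i\le s$, then $p_i\ge p_s^*/2$.
\item[(c)] If $r_i=1$, then $i\in P(j)$ for all $j\succ i$.
\item[(d)] If $G'$ is an $i$-deviation, then $r_i(G')=r_i(G)$, and $r_j(G')\le r_j(G)$ for all $j$ with $j\prec i$ in $G$.
\end{enumerate}
\end{observation}
\begin{proof}
Deleting edges increases no progeny. Together with Observation~\ref{ob:dev}(b), this gives (a), (c) and (d). For (b), we may assume that the rank of $i$ exceeds $s$. Then one of the $s$ highest agents of $G$, say $j$, is below $i$ in $G^{-i}$. By Observation~\ref{ob:dev}(a), $p_i\ge p_j(G^{-i})\ge p_s^*-p_i$.
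\end{proof}

\section{Select Any Number of Agents}\label{sec:slot}
The obstacle to $k\ge3$ noted in~\cite{zhao} is that the set of $k$-influential agents can have many shapes. Our mechanism does not need to know its shape. Let $m(\theta)$ be the number of agents with progeny at least $\theta$. Then
\[
\OPT_k=\int_0^\infty\min\{k,m(\theta)\}\dd\theta ,
\]
so it is enough to choose $\min\{k,m(\theta)\}$ agents at each threshold $\theta$. We do this by a greedy scan from the bottom, in which slot $s$ is open only to $s$-influential agents.

\begin{framed}
\noindent\textbf{Slot Mechanism (SM)}

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item For each $\theta>0$, start with $W(\theta)=\emptyset$ and a counter $c=k$. Scan the agents with $p_i\ge\theta$ from lowest to highest. If the scanned agent $i$ has $r_i\le c$, add her to $W(\theta)$ and decrease $c$ by one.
\item Set
\[
x_i=\frac1{\Lambda\,p_i}\int_0^{p_i}\one[i\in W(\theta)]\dd\theta .
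\]
\end{enumerate}
\end{framed}

The set $W(\theta)$ changes only at the progeny values, so $n$ scans suffice and SM runs in polynomial time.

\begin{example}
Let $k=2$ and let $G$ be the path $1\to2\to3\to4$. Then $p_i=i$ and $(r_1,r_2,r_3,r_4)=(4,2,1,1)$. The set $W(\theta)$ is $\{2,3\}$ on $(0,2]$, $\{3,4\}$ on $(2,3]$, and $\{4\}$ on $(3,4]$. Hence $x=(0,1,1,\frac12)/\Lambda$, and the expected total progeny is $7/\Lambda=\OPT_2/\Lambda$.
\end{example}

\begin{lemma}\label{lem:slots}
We have $|W(\theta)|=\min\{k,m(\theta)\}$. The $s$-th highest member $j_s(\theta)$ of $W(\theta)$ is $s$-influential.
\end{lemma}
\begin{proof}
We use Observation~\ref{ob:rank}(a). Suppose that $m(\theta)\le k$. The agent of rank $t$ is scanned with $c\ge k-(m(\theta)-t)\ge t$, so she is added. Thus every scanned agent is added, and $j_s(\theta)$ has rank $s$.

Suppose that $m(\theta)>k$. Then $c\le t$ when the agent of rank $t$ is scanned: this holds at the start, and it is preserved because she is added if $c=t$. So the counter ends at $0$, and it cannot become negative since $r_i\ge1$. Hence $k$ agents are added, and $j_s(\theta)$ is added when $c=s$.
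\end{proof}

\begin{lemma}\label{lem:mono}
If $i\in W(\theta)$ in an $i$-deviation $G'$ of $G$, then $i\in W(\theta)$ in $G$.
\end{lemma}
\begin{proof}
Consider the agents scanned before $i$ in $G$. By Observations~\ref{ob:dev}(b) and~\ref{ob:rank}(d), they are also scanned before $i$ in $G'$, in the same order and with weakly smaller values $r_j$. Further agents may be inserted among them. On integers, the update $c\mapsto c-\one[r\le c]$ is nondecreasing in $c$ and in $r$, and it never raises $c$. Hence the counter that $i$ meets in $G'$ is at most the one she meets in $G$. Her values $p_i$ and $r_i$ are the same in both graphs.
\end{proof}

\begin{theorem}\label{thm:slot}
For every $k\ge1$, SM is an IC $k$-selection mechanism and is $1/(1+\ln2)$-optimal.
\end{theorem}
\begin{proof}
Clearly $0\le x_i\le1/\Lambda$. For $s\le k$, the agent $j_s(\theta)$ exists exactly when $\theta\le p_s^*$. Lemma~\ref{lem:slots} and Observation~\ref{ob:rank}(b) give
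\begin{equation}\label{eq:budget}
\Lambda\sum_ix_i=\sum_{s=1}^k\int_0^{p_s^*}\frac{\dd\theta}{p_{j_s(\theta)}}
\le\sum_{s=1}^k\int_0^{p_s^*}\frac{\dd\theta}{\max\{\theta,p_s^*/2\}}\le k\Lambda .
\end{equation}
So SM is a $k$-selection mechanism. It is IC by Lemma~\ref{lem:mono}. Finally, $\Lambda\sum_ix_ip_i=\int_0^\infty|W(\theta)|\dd\theta=\OPT_k$.
\end{proof}

\section{Select Many Agents}\label{sec:many}
Any selection rule becomes IC if each agent is given the largest probability she could obtain by a deviation. The difficulty is that these probabilities may add up to far more than $k$. On a long path, for example, about half of the agents can reach rank $1$. We therefore first \emph{flag} a small fraction of the agents, namely those at whom the graph looks as if it had just been cut, and give them nothing. We will show that deviations after which the deviator is not flagged add little to the total.

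\subsection{Locating a Cut}
For an agent $w$, let $R(w,G)$ be the set of agents reachable from $w$, including $w$. Agent $v$ \emph{dominates} $j\in R(w,G)$ if every path from $w$ to $j$ contains $v$. It is standard that there is a tree on $R(w,G)$, rooted at $w$, in which the subtree of each $v$ consists of the agents that $v$ dominates (see~\cite{lt}). Let $d(v)$ be the size of this subtree.

Consider the following random walk in this dominator tree, starting at $w$. At $v$, stopping has weight $1$, moving to a child $u$ has weight $d(u)^2$, and an option is drawn with probability proportional to its weight. Let $\pi_w(v,G)$ be the probability that the walk stops at $v$. The next lemma limits how often this probability can be small along a sequence of cuts.

\begin{lemma}\label{lem:walk}
Let $a_1,\dots,a_m$ be distinct agents with $a_t\in P(a_{t+1},G)$ for $t<m$, and let $w\in P(a_1,G)$. For each $t\le m$ let $G_t$ be an $a_t$-deviation of $G$, and suppose that $a_{t+1}\notin R(w,G_t)$ for $t<m$. Then
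\[
\sum_{t=1}^m\pi_w(a_t,G_t)^{-1/6}\le7\,|R(w,G_m)|.
\]
\end{lemma}
\begin{proof}
Put $n_t=|R(w,G_t)|$. Let $w=v_0,v_1,\dots,v_L=a_m$ be the path to $a_m$ in the dominator tree of $G$. By assumption $a_t$ dominates $a_{t+1}$, so $a_t=v_{\ell(t)}$ with $\ell(1)<\dots<\ell(m)=L$. The paths from $w$ to $a_t$ are the same in $G$ and $G_t$. Hence $v_0,\dots,v_{\ell(t)}$ is also the path to $a_t$ in the dominator tree of $G_t$.

For $r\le L$, let $q_r$ be the number of agents reachable from $w$ in $G$ by a path that avoids $v_r$, so that $q_0=0$. If $r\le\ell(t)$, such a path avoids $a_t$ and survives in $G_t$. Thus the subtree of $v_r$ in $G_t$ has size $n_t-q_r$. For $t<m$, no path from $w$ in $G_t$ contains $v_{\ell(t)+1}$, since otherwise $a_{t+1}$ would be reachable. With $q_{L+1}=n_m$, we obtain
\[
q_{\ell(t)}<n_t\le q_{\ell(t)+1}\quad(t\le m),\qquad \sigma_r:=q_{r+1}-q_r\ge1\quad(r\le L).
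\]

Consider the walk in $G_t$. At $v_r$ with $r<\ell(t)$, the move to $v_{r+1}$ has weight $(n_t-q_{r+1})^2$. The other weights are squares of positive integers whose sum is $\sigma_r$, so they total at most $\sigma_r^2$. Likewise, at $a_t$ the walk stops with probability at least $(n_t-q_{\ell(t)})^{-2}$. Let $\varphi(y)=(1+y^{-2})^{1/6}$, and for $r\le\ell(t)$ define
\[
\omega_r(t)=(n_t-q_{\ell(t)})\prod_{s=r}^{\ell(t)-1}\varphi\Big(\frac{n_t-q_{s+1}}{\sigma_s}\Big).
\]
Then $\pi_w(a_t,G_t)^{-1/6}\le\omega_0(t)$. From $\varphi(y)\le2^{1/6}y^{-1/3}$ on $(0,1]$ and $\varphi(y)\le1+y^{-2}/6$ on $[1,\infty)$, we get
\begin{equation}\label{eq:phi}
\int_0^\infty(\varphi(y)-1)\dd y\le\tfrac32\,2^{1/6}-1+\tfrac16<\tfrac67 .
\end{equation}

We prove by downward induction on $r$ that
\begin{equation}\label{eq:ind}
\sum_{t:\ \ell(t)\ge r,\ n_t\le q_r+X}\omega_r(t)\le7X\qquad\text{for all }X\ge0 .
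\end{equation}
For $r=L+1$ the sum is empty. Let $r\le L$. At most one term has $\ell(t)=r$, and it is at most $\min\{X,\sigma_r\}$. The other terms have $0<y_t\le X-\sigma_r$, where $y_t=n_t-q_{r+1}$, so we may assume that $X>\sigma_r$. Place mass $\omega_{r+1}(t)$ at $y_t$ for each of them. By induction, every interval $(0,Y]$ has mass at most $7Y$. Since $\varphi$ is positive and decreasing, these terms total
\[
\sum_t\omega_{r+1}(t)\,\varphi(y_t/\sigma_r)\le7\int_0^{X-\sigma_r}\varphi(y/\sigma_r)\dd y\le7(X-\sigma_r)+6\sigma_r ,
\]
where the last step is~\eqref{eq:phi}. Adding $\sigma_r$ proves~\eqref{eq:ind}. The lemma is the case $r=0$, $X=n_m$.
\end{proof}

\subsection{Approaching the Optimum}
Let $k\ge2^{29}$, $b=\lfloor k^{1/29}\rfloor\ge2$ and $\lambda=2^{1/b^2}$. The \emph{class} of agent $i$ is $\lfloor\log_\lambda p_i\rfloor$. Her \emph{anchor} $w(i)$ is the lowest member of $P(i)$ in her class. It is determined by the subgraph induced on $P(i)$.

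For a shift $h\in\{0,\dots,b-1\}$, class $c$ belongs to \emph{block} $\lfloor(c+h)/b\rfloor$. A block thus consists of $b$ consecutive classes, and the progenies in it differ by a factor below $2^{1/b}$. We average over $h$, as in the shifting technique of~\cite{hm}. For a given shift, let $s_\beta$ be the number of agents in block $\beta$, and let $A_\beta$ be the number in higher blocks. Block $\beta$ contains
\[
k_\beta=\min\{s_\beta,\max\{k-A_\beta,0\}\}
\]
agents of rank at most $k$.

\begin{framed}
\noindent\textbf{Flagging Mechanism (FM)}

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item In any graph $H$, flag agent $i$ if $\ |\{j:w(j)=w(i)\}|\cdot\pi_{w(i)}(i,H)>b$.
\item For each shift $h$, let $y_i^h(H)=0$ if $i$ is flagged in $H$. Otherwise let $y_i^h(H)=k_\beta(H)/s_\beta(H)$, where $\beta$ is the block of $i$.
\item Given $G$, let $z_i^h(G)$ be the maximum of $y_i^h(H)$ over all $i$-deviations $H$ of $G$. Set
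\[
x_i(G)=\frac1{1+715/b}\cdot\frac1b\sum_{h=0}^{b-1}z_i^h(G).
\]
\end{enumerate}
\end{framed}

The main task is to prove $\sum_ix_i\le k$. Fix $G$ and $h$, and write $z_i=z_i^h(G)$. Let $T=\{i:z_i>0\}$. For each $i\in T$, fix an $i$-deviation $H_i$ that attains $z_i$. Then $i$ is not flagged in $H_i$. The \emph{mass} of a set of agents is the sum of their values $z_i$. Classes, blocks and the order refer to $G$ unless another graph is named.

A \emph{cut chain} is a sequence $a_1,\dots,a_m$ of distinct members of $T$, all in one class, such that for each $t<m$ we have $a_t\in P(a_{t+1})$ and $a_{t+1}$ falls to a lower class in $H_{a_t}$.

\begin{lemma}\label{lem:chain}
Every cut chain has mass at most $\rho:=47\,b^{1/7}k^{6/7}$.
\end{lemma}
\begin{proof}
Let $t<m$ and $w=w(a_{t+1})$. Since $w\preceq a_t$, she keeps her progeny in $H_{a_t}$, whereas $a_{t+1}$ falls to a lower class. So $w$ does not reach $a_{t+1}$ in $H_{a_t}$. Observation~\ref{ob:dev}(a) gives $w\in P(a_t)$, and hence $w=w(a_t)$. Thus the whole chain has a common anchor $w$, and Lemma~\ref{lem:walk} applies to each of its prefixes.

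In $H_{a_t}$ the agents $a_1,\dots,a_t$ still have anchor $w$, by Observation~\ref{ob:dev}(b). As $a_t$ is not flagged there, $\pi_w(a_t,H_{a_t})\le b/t$. With $n_t=|R(w,H_{a_t})|$, Lemma~\ref{lem:walk} yields
\[
7n_t\ge\sum_{s=1}^t(s/b)^{1/6}\ge\tfrac67\,b^{-1/6}t^{7/6},\qquad\text{so}\qquad n_t\ge\frac{t^{7/6}}{9b^{1/6}} .
\]
In $H_{a_t}$, every agent reachable from $w$ lies in the block $\beta$ of $a_t$ or in a higher block. So $n_t\le A_\beta+s_\beta$ in that graph. The definition of $k_\beta$ gives $k_\beta/s_\beta\le\min\{1,k/(A_\beta+s_\beta)\}$. Therefore $z_{a_t}\le\min\{1,Ct^{-7/6}\}$ with $C=9b^{1/6}k$, and the mass is at most
\[
\int_0^\infty\min\{1,Ct^{-7/6}\}\dd t=7C^{6/7}\le\rho .\qedhere
\]
\end{proof}

A deviator can raise $k_\beta/s_\beta$ by pushing agents out of her own block or out of higher blocks. Say that $i\in T$ \emph{expels} $j$ if they share a block in $G$ and $j$ is in a lower block in $H_i$. Say that $i\in T$ \emph{demotes} $j$ if $j$ has class at least $e+2$ in $G$ and at most $e$ in $H_i$, where $e$ is the highest of the $b$ classes that form the block of $i$. In both cases $i\in P(j)$, by Observation~\ref{ob:dev}(b).

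\begin{lemma}\label{lem:push}
For every agent $j$, the agents who expel $j$ have mass at most $b\rho$, and the agents who demote $j$ have mass at most $9b^2\rho$.
\end{lemma}
\begin{proof}
If $i\in T$ and $i'\in P(j)\setminus P(i)$, then a path from $i'$ to $j$ avoids $i$, and so
\begin{equation}\label{eq:keep}
P(i',H_i)\subseteq P(j,H_i).
\end{equation}

Suppose that $i\prec i'$ are in the same class and both expel $j$. By~\eqref{eq:keep}, $i'$ falls to a lower class in $H_i$, which also forces $i\in P(i')$. So the agents of one class who expel $j$ form a cut chain. There are $b$ classes in the block, and Lemma~\ref{lem:chain} gives the first claim.

Let $D_c$ be the set of agents of class $c$ who demote $j$, partially ordered by reachability. Here $c\le e\le c+b-1$. For $i\in D_c$, put $X_i=P(j)\setminus P(j,H_i)\subseteq P(i)$. Then
\[
p_j(H_i)<\lambda^{c+b},\qquad |X_i|>\lambda^{e+2}-\lambda^{e+1}\ge\Delta:=\lambda^{c+1}-\lambda^c .
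\]
Moreover $\lambda^{c+2}\le p_j\le p_j(H_i)+p_i<2\lambda^{c+b}=\lambda^{c+b+b^2}$. Hence $D_c$ is nonempty for at most $b^2+b$ values of $c$.

\emph{Chains.} Let $i,i'\in D_c$ be distinct, with $i\in P(i')$. Then $X_i\subseteq P(i')$, while $X_i$ is disjoint from $P(i',H_i)$ by~\eqref{eq:keep}. Thus $p_{i'}(H_i)<\lambda^{c+1}-\Delta=\lambda^c$. So every chain of $D_c$ is a cut chain.

\emph{Antichains.} If $i,i'\in D_c$ are incomparable, then $P(i')=P(i',H_i)\subseteq P(j,H_i)$, and so $P(i')\cap X_i=\emptyset$. Take an antichain $S\subseteq D_c$ with $|S|\ge3$ and two distinct members $i,i'$. The set $P(i')$ and the sets $X_u$ for $u\in S\setminus\{i,i'\}$ are then pairwise disjoint subsets of $P(j,H_i)$. Hence
\[
\sum_{u\in S\setminus\{i,i'\}}|X_u|<\lambda^{c+b}-\lambda^c=\Delta\sum_{t=0}^{b-1}\lambda^t\le2b\Delta .
\]
This gives $|S|\le3b$. For any such $u$ it also gives $p_j=p_j(H_u)+|X_u|<2\lambda^{c+b}-\lambda^c\le\lambda^{c+2b}$. So antichains of size at least three occur for at most $2b$ values of $c$.

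By Dilworth's theorem~\cite{dilworth}, a finite partial order whose antichains have size at most $s$ is a union of at most $s$ chains. The agents who demote $j$ are therefore covered by at most $2(b^2+b)+2b\cdot3b\le9b^2$ cut chains. Lemma~\ref{lem:chain} gives the second claim.
\end{proof}

\begin{theorem}\label{thm:flagic}
For $k\ge2^{29}$, FM is an IC $k$-selection mechanism.
\end{theorem}
\begin{proof}
An $i$-deviation of an $i$-deviation of $G$ is an $i$-deviation of $G$, so FM is IC. Clearly $0\le x_i\le1$. It remains to show that the average of $\sum_iz_i^h$ over $h$ is at most $k(1+715/b)$.

Let $\mu=\lceil k/b\rceil$ and $k'=k+\mu\le k(1+2/b)$. We may assume that $n>k'$. Let $U$ be the set of the $k'$ highest agents of $G$. For a shift $h$, call $j\in U$ \emph{marginal} if her class is the lowest of the $b$ classes that form her block. Let $g_h$ be the number of marginal agents. Each member of $U$ is marginal for exactly one shift, so the average of $g_h$ is $k'/b$.

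Fix $h$. Let $\gamma$ be the block of the lowest member of $U$, and let $A=A_\gamma(G)$. The $A$ agents in blocks above $\gamma$ all belong to $U$, and their mass is at most $A$. By Lemma~\ref{lem:push} and double counting, the agents who demote more than $\mu$ members of $U$ have mass at most
\[
(k'/\mu)\,9b^2\rho\le9(b+1)b^2\rho .
\]

Consider any other $i\in T$, and let $\beta\le\gamma$ be her block. The members of $U$ in blocks above $\beta$ remain above block $\beta$ in $H_i$, except possibly for the marginal agents of block $\beta+1$ and at most $\mu$ demoted agents. Let $g'$ and $g''$ count the marginal agents of blocks $\gamma+1$ and $\gamma$, respectively. Then
\[
k_\beta(H_i)\le Q_\beta:=\begin{cases}k'-A+g',&\beta=\gamma,\\ g'',&\beta=\gamma-1,\\ 0,&\beta<\gamma-1.\end{cases}
\]
So only the blocks $\gamma$ and $\gamma-1$ contribute. Let $\beta$ be one of them. By Lemma~\ref{lem:push} and double counting, its members who expel more than $s_\beta(G)/b$ agents have mass at most $b^2\rho$. Each remaining member $i\in T$ has $s_\beta(H_i)\ge(1-1/b)s_\beta(G)$. There are at most $s_\beta(G)$ of them, so their mass is at most $Q_\beta/(1-1/b)$.

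Adding these bounds and using $b\ge2$, we get
\[
\sum_iz_i^h\le\frac{k'+g_h}{1-1/b}+(9b+11)b^2\rho\le\frac{k'+g_h}{1-1/b}+15b^3\rho .
\]
Since $b^{29}\le k$, we have $15b^3\rho=705\,b^{22/7}k^{6/7}\le705k/b$. The first term has average $k'(b+1)/(b-1)\le k(1+10/b)$ over $h$. This proves the bound.
\end{proof}

\begin{theorem}\label{thm:flag}
For $k\ge2^{29}$, FM is $\big(1-717/\lfloor k^{1/29}\rfloor\big)$-optimal.
\end{theorem}
\begin{proof}
The agents with a given anchor $w$ all lie in one class. If there are $g\ge1$ of them, each flagged one has $\pi_w(i,G)>b/g$, so at most $g/b$ are flagged. Hence at most a $1/b$ fraction of every block is flagged. As $z_i^h(G)\ge y_i^h(G)$, every shift $h$ and block $\beta$ satisfy
\begin{equation}\label{eq:block}
\sum_{i\text{ in block }\beta}z_i^h(G)\ge(1-1/b)\,k_\beta(G).
\end{equation}
Progenies within a block differ by a factor below $2^{1/b}$. Therefore
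\[
\sum_ix_ip_i\ge\frac{(1-1/b)\,2^{-1/b}}{1+715/b}\,\OPT_k\ge\Big(1-\frac{717}b\Big)\OPT_k .\qedhere
\]
\end{proof}

The following consequence will let us use FM when $k$ is small.

\begin{corollary}\label{cor:aux}
For every sufficiently large $K$, there is an IC $1$-selection mechanism $u$ that never selects the agent of rank $1$ and satisfies $\sum_iu_ip_i\ge0.9\,p_K^*$ on every DAG.
\end{corollary}
\begin{proof}
Let $x$ be FM for $K$ agents. Set $u_i=0$ if $i$ has rank $1$, and $u_i=x_i/K$ otherwise. The agent of rank $1$ has no out-edges. For any other $i$ and any $i$-deviation $G'$, we have $u_i(G)=x_i(G)/K\ge x_i(G')/K\ge u_i(G')$. So $u$ is IC.

For the inequality we may assume that $n\ge K$. Summing~\eqref{eq:block} over the blocks that contain one of the $K$ highest agents shows that $u$ puts probability at least $\frac{1-1/b}{1+715/b}-\frac1K$ on agents with progeny at least $2^{-1/b}p_K^*$. Here $b=\lfloor K^{1/29}\rfloor$, so the claim holds for large $K$.
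\end{proof}

\subsection{Limitation for Many Agents}\label{sec:limit}
Our two upper bounds share two conventions. First, as is usual in impartial selection~\cite{holzman,fischer}, we average a mechanism over all relabelings of the agents. This preserves IC and $\alpha$-optimality, so we may assume that the mechanism is invariant under graph isomorphisms.

Second, an agent of \emph{weight} $a$ has $aM$ additional followers who have no other edges. We let $M\to\infty$ along a subsequence on which the finitely many probabilities under discussion converge. After division by $M$, each progeny $p_i$ tends to the total weight in $P(i)$, which we call the \emph{value} of $i$. The additional followers have value $0$. Both IC and $\alpha$-optimality pass to the limit.

\begin{theorem}\label{thm:upperk}
For $k\ge2$, every $\alpha$-optimal IC $k$-selection mechanism has $\alpha\le1-\lfloor\sqrt{k/2}\rfloor/(6k)$.
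\end{theorem}
\begin{proof}
Let $t=\lfloor\sqrt{k/2}\rfloor$. Take $2t$ hubs of weight $2$, each with its own group of $2t$ agents of weight $1$, and $k-2t^2$ further agents of weight $3$. In $G$, each of $t$ hubs follows its whole group, and the other hubs follow nobody. Then exactly $k$ agents have value $3$.

Let $G'$ arise when one of the first $t$ hubs hides all its out-edges. In $G'$, the $t+1$ hubs without out-edges have a common probability $q$. There are $k-2t$ agents of value $3$ and $2t$ hubs of value $2$, and all other values are at most $1$. So the expected value in $G'$ is at least $(t+1)(1-q)$ below the optimum.

By IC, each of the first $t$ hubs has probability at least $q$ in $G$. So the expected value in $G$ is at least $tq$ below the optimum. The two losses add up to at least $t$, and each is at most $3k(1-\alpha)$.
\end{proof}

\section{Select a Few Agents}
\subsection{Going Beyond $1/(1+\ln2)$}\label{sec:beyond}
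Inequality~\eqref{eq:budget} is nearly tight only if the progenies of the $1$-influential agents fill $[p_1^*/2,p_1^*]$ densely. In such graphs $p_K^*$ is close to $p_1^*$, so the mechanism of Corollary~\ref{cor:aux} uses probability more efficiently than SM does. We move a little probability to it.

Fix any $k\ge1$. Choose $K\ge k$ and $u$ as in Corollary~\ref{cor:aux}, and put $\xi=1/(100K)$ and $\eta=\xi^2/(2k)$. Call agent $i$ \emph{crowded} if $P(i)$ contains at least $K$ agents with progeny at least $0.98\,p_i$.

\begin{framed}
\noindent\textbf{Discounted Slot Mechanism (DSM)}

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item Compute the sets $W(\theta)$ as in SM. Let $\delta_i(\theta)=1$ if $i$ is crowded and $\theta\ge0.98\,p_i$, and let $\delta_i(\theta)=0$ otherwise.
\item Set $x_i=v_i/(\Lambda-0.06\,\eta)$, where
\[
v_i=\frac1{p_i}\int_0^{p_i}\one[i\in W(\theta)]\,\big(1-\eta\,\delta_i(\theta)\big)\dd\theta+0.6\,\eta k\,u_i .
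\]
\end{enumerate}
\end{framed}

A $1$-selection mechanism is \emph{fair}~\cite{zhang} if, for fixed $n$, the probability of the agent $i$ of rank $1$ depends only on the set of $1$-influential agents and the subgraph induced on $P(i)$.

\begin{theorem}\label{thm:beyond}
For every $k\ge1$, DSM is an IC $k$-selection mechanism and is $\alpha$-optimal with
\[
\alpha=\frac1{1+\ln2-0.06\,\eta}>\frac1{1+\ln2}.
\]
For $k=1$ it is also fair.
\end{theorem}
\begin{proof}
\emph{Incentive compatibility and fairness.} The function $\delta_i$ depends only on the subgraph induced on $P(i)$. So IC follows from Lemma~\ref{lem:mono} and Corollary~\ref{cor:aux}. For $k=1$, the set $W(\theta)$ consists of the lowest $1$-influential agent with progeny at least $\theta$, if there is one. If $i$ has rank $1$, then $P(i)$ contains all $1$-influential agents, and $u_i=0$. So DSM is fair.

\emph{Ratio.} Suppose that $i\in W(\theta)$ and $\delta_i(\theta)=1$. Since $i$ is crowded, $0.98\,p_i\le p_K^*$. Since she is $k$-influential, $p_i\ge p_k^*/2\ge p_K^*/2$. Hence $\theta\in[0.49\,p_K^*,\ p_K^*/0.98]$, an interval of length at most $0.54\,p_K^*$. As $|W(\theta)|\le k$,
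\[
\sum_iv_ip_i\ge\OPT_k-0.54\,\eta k\,p_K^*+0.6\,\eta k\cdot0.9\,p_K^*=\OPT_k .
\]

\emph{Feasibility.} We have $0\le v_i\le1+0.3\,\xi^2<\Lambda-0.06\,\eta$. Also $\sum_iv_i\le I+0.6\,\eta k$, where
\[
I=\sum_{s=1}^k\int_0^{p_s^*}\frac{1-\eta\,\delta_{j_s(\theta)}(\theta)}{p_{j_s(\theta)}}\dd\theta .
\]
It suffices to show that $I\le k\Lambda-0.66\,\eta k$. Each integrand is at most the bound $1/\max\{\theta,p_s^*/2\}$ used in~\eqref{eq:budget}. With $p=p_1^*$, that bound equals $1/\theta$ for $\theta\ge p/2$. There are two cases.
\begin{enumerate}
\item Some interval $J=(a,a+\xi p)\subseteq[p/2,p]$ contains the progeny of no $1$-influential agent. For $\theta\in J$, Lemma~\ref{lem:slots} gives $p_{j_1(\theta)}\ge a+\xi p$. Hence
\[
k\Lambda-I\ge\int_J\Big(\frac1\theta-\frac1{a+\xi p}\Big)\dd\theta\ge\int_J\frac{a+\xi p-\theta}{p^2}\dd\theta=\frac{\xi^2}2=\eta k .
\]
\item There is no such interval. Then every open interval of length $p/100$ in $[p/2,p]$ contains the progenies of at least $K$ agents who are $1$-influential. So $p_k^*\ge0.99\,p$, and by Observation~\ref{ob:rank}(c) every agent with progeny at least $0.51\,p$ is crowded. Let $\theta\in[0.51\,p,\,0.99\,p]$, and let $i$ be one of the $k$ members of $W(\theta)$. Either $\delta_i(\theta)=1$ or $\theta<0.98\,p_i$. In both cases her integrand is at most $(1-\eta)/\theta$. Hence $k\Lambda-I\ge\eta k\ln(99/51)>0.66\,\eta k$.\qedhere
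\end{enumerate}
\end{proof}

Theorem~\ref{thm:beyond} contradicts Theorem~3 of~\cite{zhang}, which asserts that no IC and fair $1$-selection mechanism has ratio above $1/(1+\ln2)$. It therefore also contradicts Corollary~1 of~\cite{zhao}, which is deduced from that assertion. None of our proofs uses either statement.

The gap in the earlier proof is as follows. That proof uses graphs $G_j$ for $q\le j\le2q-1$, in which agents $1,\dots,q-1$ follow $q$, and a path $q\to q+1\to\dots\to j$ leads on from $q$. It correctly derives $x_i(G_j)\ge x_i(G_i)$ for $q\le i\le j$. It then takes the best assignment to be one in which all these inequalities are equalities, and this step fails. In $G_j$, give probability $2/3$ to agent $q$ and, if $j>q$, a further $1/3$ to agent $j-1$. All the inequalities hold. The ratio is $2/3$ on $G_q$, and it is $(2q+j-1)/(3j)\ge2/3$ on the other graphs.

\subsection{Limitation for Two Agents}
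The bound $23/27$ of~\cite{zhao} comes from cutting a path. We obtain a smaller bound by letting an agent hide only some of her out-edges.

\begin{theorem}\label{thm:upper2}
Every $\alpha$-optimal IC $2$-selection mechanism has $\alpha\le5/6$.
\end{theorem}
\begin{proof}
We use the conventions of Section~\ref{sec:limit}. Take an agent $a$ of weight $2$, agents $c$ and $d$ of weight $0$, and a set $S$ of two agents of weight $1$. Write $c\to S$ when $c$ follows both members of $S$. Consider five graphs:
\begin{gather*}
H_0:\ c\to S,\ d\to S;\qquad H_1:\ a\to c,\ d\to S;\qquad H_2:\ a\to c,\ a\to d;\\
F_1:\ a\to c,\ c\to S,\ d\to S;\qquad F_2:\ a\to c,\ a\to d,\ c\to S.
\end{gather*}
In $H_0$, $H_1$ and $H_2$, the sets of agents of value $2$ are $\{a\}$, $\{a,c\}$ and $\{a,c,d\}$, and all other values are at most $1$. The optima are $3$, $4$ and $4$. In each graph, the expected value is at most $2$ plus the total probability of the agents of value $2$. Using $x_c(H_2)=x_d(H_2)$ and $x_a(H_2)\le1$, we get
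\begin{equation}\label{eq:low}
x_a(H_0)\ge3\alpha-2,\qquad x_a(H_1)+x_c(H_1)\ge4\alpha-2,\qquad x_c(H_2)\ge2\alpha-\tfrac32 .
\end{equation}
In $F_1$ and $F_2$, both members of $S$ have value $3$, while $a$ and $c$ have value $2$. Hence $x_a+x_c\le6-6\alpha$ in both graphs.

From $F_1$, agent $a$ can deviate to $H_0$ and agent $c$ to $H_1$. From $F_2$, agent $c$ can deviate to $H_2$. By hiding only her edge to $c$, agent $a$ can deviate from $F_2$ to the copy of $H_1$ in which $c$ and $d$ are exchanged. By IC,
\[
x_a(H_0)+x_c(H_1)\le6-6\alpha,\qquad x_a(H_1)+x_c(H_2)\le6-6\alpha .
\]
Adding these and applying~\eqref{eq:low} gives $9\alpha-\frac{11}2\le12-12\alpha$, that is, $\alpha\le5/6$.
\end{proof}

\section{Discussion}
We have shown that, when agents in a DAG can only hide edges, the ratio $1/(1+\ln2)$ is achievable in polynomial time for every $k$. Among mechanisms with unrestricted running time, this ratio is optimal for no $k$, and the optimal ratio tends to $1$. The last two results exploit the fact that IC is an inequality: an agent may receive strictly more for reporting an edge than for hiding it.

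The optimal ratios for small $k$ remain open. For $k=2$ the ratio lies in $(1/(1+\ln2),\,5/6]$, and Theorem~\ref{thm:beyond} reopens the case $k=1$. The margin in that theorem has no practical value, because $K$ is very large. A direct construction of the mechanism in Corollary~\ref{cor:aux} for small $K$ would increase it.

For large $k$, the loss is between $\Omega(k^{-1/2})$ and $O(k^{-1/29})$. We have not optimized the exponent or the constants, and our bound for FM exceeds that for SM only when $k$ is extremely large. It would be interesting to find the true exponent, and to decide whether a ratio tending to $1$ can be reached in polynomial time.

\end{document}
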